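# Deterministic Linear Programming in $d^{O(1)}n$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan [*ACM Trans. Algorithms*, 2018] showed that a linear program with $n$ constraints and $d$ variables can be solved deterministically on the real RAM in $d^{(1/2+o(1))d}n$ time. The strongly polynomial algorithms found in 2026 have no exponential factor, but their running time is a high power of $n$. Using such an algorithm as a black box, on programs of size $d^{O(1)}$ only, we obtain a deterministic real-RAM time bound of $d^{O(1)}n$. The exponent is a large absolute constant. Our method constructs no ε-nets. Its main ingredient is a deterministic $d^{O(1)}n$-time algorithm, using the same black box, for finding a point of Tukey depth $n/d^{O(1)}$ among $n$ points in $\mathbb{R}^d$.

## 1 Introduction

We consider *linear programming* with $n$ constraints and $d\ge 2$ variables on the *real RAM*. Each of the operations $+,-,\times,\div$ and each comparison costs one unit, and bit lengths play no role.

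Two kinds of deterministic bounds are known. The first kind, which began with Megiddo [16], is linear in $n$ but superexponential in $d$. The best such bound is due to Chan [4]. The second kind is recent: OpenAI [19] gave a strongly polynomial algorithm, and Li, Tang, and Fang [14] lowered its cost to $O(dn^2+n^{50})$. (In the title of [14], the letter $n$ counts variables, not constraints.) Table 1 lists the results closest to ours.

| Source | Type | Time |
|---|---|---|
| Megiddo [16] | det. | $2^{O(2^d)}n$ |
| Chazelle and Matoušek [5] | det. | $d^{(7+o(1))d}n$ |
| Brönnimann, Chazelle, and Matoušek [3] | det. | $d^{(5+o(1))d}n$ |
| Chan [4] | det. | $O(d)^{d/2}(\log d)^{3d}n$ |
| OpenAI [19] | det. | $(n+d)^{O(1)}$ |
| Li, Tang, and Fang [14] | det. | $dn^2+n^{50}$ |
| Clarkson [7] combined with [19] | rand. | $d^2n+d^{O(1)}$ |
| this paper, using [19] or [14] | det. | $d^{O(1)}n$ |

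Table 1: Real-RAM bounds for linear programming.

We use the recent results only in the following form.

**Fact 1.1.** ([19]; [14, Theorem 1]) *Given a linear program with real coefficients, $m$ constraints, and $k$ variables, a deterministic algorithm finds an optimal solution, or reports infeasibility or unboundedness, in $(m+k)^{O(1)}$ time.*

With randomization, Fact 1.1 immediately gives a bound linear in $n$ and polynomial in $d$, through Clarkson's sampling algorithm [7]. The same substitution does not help the deterministic versions of that algorithm [5, 3, 4]. They replace the random sample by an ε-net, and Chan's construction of the net alone contributes a factor $d^{(1/2+o(1))d}$. For $n=2^{\sqrt d}$, for example, the best earlier deterministic bound in the table is about $n^{50}$. We show that randomization is unnecessary.

**Theorem 1.2.** *A linear program with $n$ constraints and $d$ variables can be solved on the real RAM in $d^{O(1)}n$ deterministic time.*

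No general position assumption is needed. The exponent is very large, and we have not tried to lower it. The theorem improves on every earlier deterministic bound in Table 1 once $d$ exceeds a constant and $n$ exceeds a fixed power of $d$. It does not match the randomized leading term $d^2n$.

The proof has three main ideas.

1. We replace ε-nets by *approximate centerpoints* of solutions to small subproblems. We use an expander to distribute the constraints among $O(n)$ small programs and solve them all. Any point that is deep among their solutions satisfies most of the constraints. The reason, proved in Section 2, is that a deep point remains deep in most neighborhoods of an expander whose degree is only polynomial in $d$. Section 3 combines this with Clarkson's reweighting.

2. We compute approximate centerpoints in $d^{O(1)}n$ time. Miller and Sheehy [17] derandomized the iterated Radon method [8] in $n^{O(\log d)}$ time, and Mulzer and Werner [18] achieved $d^{O(\log d)}n$. The difficulty with recursion is that a centerpoint of centerpoints can lose a factor of about $d$ in depth at each level. Section 4 gives a recursion in which the loss does not accumulate. It rests on a subroutine that finds a point deep in several lists *simultaneously*.

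3. These two ideas give $d^{O(1)}n\log n$ time, which suffices for $n\le d^{O(d)}$. For larger $n$, Section 5 represents a whole class of constraints by one deep point in the space of coefficients. The classes are refined whenever their representatives prove inadequate, and an entropy argument bounds the number of refinements. This part also gives a $d^{O(\log d)}n+d^{O(d)}$ bound that does not use Fact 1.1.

## 2 Deep Points and Expanders

We work with lists, in which repetitions are allowed and counted.

**Definition 2.1.** Let $P$ be a list of $n$ points in $\mathbb{R}^d$ and let $0<\delta\le1$. A point $z$ is *δ-deep* in $P$ if every closed halfspace containing $z$ contains at least $\delta n$ entries of $P$.

**Fact 2.2.**

(a) *The δ-deep points form a convex set.*

(b) *A convex set that misses fewer than $\delta n$ entries of $P$ contains every δ-deep point. In particular, $\operatorname{conv}P$ does.*

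(c) *Some point is $1/(d+1)$-deep.*

*Proof.* For (a), a halfspace containing a convex combination of points contains one of those points. For (b), let $I$ consist of the entries in the convex set. A point outside $\operatorname{conv}I$ lies in a closed halfspace disjoint from $I$, so it is not δ-deep. Part (c) is the centerpoint theorem [15]. □

Our graphs are regular undirected multigraphs, with loops allowed. We write $N(i)$ for the list of neighbors of $i$. If the entries of $P=(p_1,\dots,p_n)$ are indexed by the vertices, then $P[i]$ denotes the list $(p_j)_{j\in N(i)}$.

**Fact 2.3.** *For $0<\lambda\le1/2$ there is a power of four $D=\lambda^{-O(1)}$ such that, for every power of four $n$, we can build in $O(Dn)$ time a $D$-regular graph on $n$ vertices with the following property. Let $f$ map the vertices to a Euclidean unit ball, and let $\tau>0$. For all but $(\lambda/\tau)^2n$ vertices $i$, the average of $f$ over $N(i)$ is within distance τ of its overall average.*

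*Proof.* The Margulis–Gabber–Galil graph on $\mathbb{Z}_{\sqrt n}\times\mathbb{Z}_{\sqrt n}$ is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [12, Theorem 8.2]. Take its $2k$-th power, for the least $k$ with $(25/32)^k\le\lambda$. The degree is $D=64^k$. Applying the eigenvalue bound to each coordinate of $f$ shows that the squared distances in question sum to at most $\lambda^2n$. □

The next fact is a version of the scaling theorem of Tyler [20], Barthe [1], and Forster [10]. It is used only in the analysis. We include the usual compactness proof.

**Fact 2.4.** *Let $S_1,\dots,S_t$ be nonempty finite lists of nonzero vectors in $\mathbb{R}^d$, with $t\ge1$. There are a subspace $W$ of dimension $k\ge1$ containing $t'\ge tk/d$ of the lists, and a linear isomorphism $A:W\to\mathbb{R}^k$, such that*

$$\sum_{j:\,S_j\subseteq W}\ \frac{\sum_{v\in S_j}(Av)(Av)^T}{\sum_{v\in S_j}\|Av\|^2}\;=\;\frac{t'}{k}\,I .$$

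*Proof.* Choose a nonzero subspace $W$ that maximizes the number of lists it contains divided by its dimension. Break ties by least dimension. Then $t'/k\ge t/d$, and every nonzero proper subspace of $W$ has a strictly smaller ratio. Discard the lists not contained in $W$, and identify $W$ with $\mathbb{R}^k$. Put $M_S=\sum_{v\in S}vv^T$, and consider

$$\Phi(Q)=\frac1{t'}\sum_S\ln\operatorname{tr}(QM_S)$$

on the positive definite matrices $Q$ of determinant 1.

Take a sequence along which Φ tends to its infimum, and denote the eigenvalues of its members by $\mu_1\ge\dots\ge\mu_k$. After passing to a subsequence, the corresponding orthonormal eigenbases converge to a basis $e_1,\dots,e_k$. Let $j(S)$ be the least $j$ with $e_j^TM_Se_j>0$. Eventually $\operatorname{tr}(QM_S)\ge c\,\mu_{j(S)}$ for all $S$, for some fixed $c>0$.

Let $\phi_l$ be the fraction of lists with $j(S)\le l$. The other lists lie in the span of $e_{l+1},\dots,e_k$, so $\phi_l>l/k$ for $1\le l<k$. Since $\sum_j\ln\mu_j=0$, summation by parts gives

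$$\Phi(Q)\;\ge\;\ln c+\sum_{l<k}\Big(\phi_l-\frac lk\Big)\ln\frac{\mu_l}{\mu_{l+1}} .$$

The eigenvalue ratios therefore stay bounded, and the infimum is attained. At a minimizer, the Lagrange condition says that $\sum_S M_S/\operatorname{tr}(QM_S)$ is a multiple of $Q^{-1}$. Multiplying by $Q$ and taking traces shows that the multiple is $t'/k$. Set $A=Q^{1/2}$. □

An expander of polynomial degree does not permit a union bound over all halfspaces. The next lemma avoids one: after scaling, depth is certified by first and second moments alone. The combination of scaling and eigenvalue bounds is in the spirit of Forster's lower bound on sign rank [10].

**Lemma 2.5.** *For $0<\delta,\gamma\le1$ there is a power of four $D(\delta,\gamma)=(d/(\delta\gamma))^{O(1)}$ such that, for every power of four $n$, we can build in $O(D(\delta,\gamma)\,n)$ time a $D(\delta,\gamma)$-regular graph on $n$ vertices with the following property. Whenever $z$ is δ-deep in a list $P$ of $n$ points in $\mathbb{R}^d$, it is $\delta/(16d^2)$-deep in $P[i]$ for all but $\gamma n$ vertices $i$.*

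We call this graph a *$(\delta,\gamma)$-sampler*. Note that the new depth does not depend on γ.

*Proof.* Put $\tau=\delta/(16d^2)$ and use Fact 2.3 with $\lambda=\gamma\tau/2$. Each function $f$ then has at most $\gamma n/2$ exceptional vertices. Translate so that $z=0$.

If at least $\delta n/2$ entries are zero, let $f$ be their indicator function. In a nonexceptional neighborhood, a fraction at least $\delta/2-\tau\ge\tau$ of the entries are zero, and we are done.

Otherwise, set the zero entries aside. By Fact 2.2(b), the origin stays in the convex hull after any $\delta n/2$ or fewer further entries are removed. Repeated use of Carathéodory's theorem therefore gives $t\ge\delta n/(2d+2)\ge\delta n/(4d)$ disjoint sets $J$ of indices of nonzero entries, each with positive coefficients satisfying $\sum_{j\in J}\alpha_jp_j=0$.

Apply Fact 2.4 to the lists $(\alpha_jp_j)_{j\in J}$. If $j$ belongs to a set $J$ whose list lies in $W$, put

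$$u_j=\frac{\alpha_jAp_j}{\big(\sum_{l\in J}\|\alpha_lAp_l\|^2\big)^{1/2}} .$$

For all other $j$, put $u_j=0$. Then

$$\|u_j\|\le1,\qquad \frac1n\sum_ju_j=0,\qquad \frac1n\sum_ju_ju_j^T=\sigma I,\qquad\text{where }\ \sigma=\frac{t'}{kn}\ge\frac{\delta}{4d^2}=4\tau .$$

Apply Fact 2.3 to $j\mapsto u_j$ and, with the Frobenius norm, to $j\mapsto u_ju_j^T$. Let $i$ be a vertex that is exceptional for neither function.

It suffices to consider halfspaces $\{\ell\ge0\}$ with ℓ linear. There is a unit vector θ such that $\theta\cdot u_j>0$ implies $\ell(p_j)\ge0$. Indeed, take the direction of $\ell\circ A^{-1}$, or any direction if ℓ vanishes on $W$. Let $y_j=\theta\cdot u_j\in[-1,1]$. The indicator of $y_j>0$ is at least $(y_j^2+y_j)/2$. Its average over $N(i)$ is thus at least $((\sigma-\tau)-\tau)/2\ge\tau$. □

## 3 Linear Programming from Deep Points

In this section we assume a routine **Deep** that returns a δ-deep point of any list of at most $n$ points in $T_{\rm deep}(n)$ time.

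We first look for a point in most of the convex sets $K_1,\dots,K_m\subseteq\mathbb{R}^d$, where $m$ is a power of four.

```
Most(K_1, ..., K_m; γ):
  1. build a (δ,γ)-sampler on {1, ..., m}
  2. for j = 1, ..., m:
         x_j = a point in the intersection of the K_i with i ∈ N(j)
               (the origin, if this intersection is empty)
  3. return Deep(x_1, ..., x_m)
```

**Lemma 3.1.** *Let $D=D(\delta,\gamma)$. If no intersection in line 2 is empty, the output lies in all but $\gamma m$ of the sets. If some point lies in all but $\eta m$ of the sets, the output lies in all but $(\gamma+D^2\eta)m$ of them.*

*Proof.* By Lemma 2.5 and Fact 2.2(b), the output lies in $\operatorname{conv}\{x_j:j\in N(i)\}$ for all but $\gamma m$ indices $i$. The graph is undirected, so this hull is contained in $K_i$ unless some neighbor $j$ of $i$ had an empty intersection. Under the second hypothesis there are at most $D\eta m$ such $j$, and they have at most $D^2\eta m$ neighbors. □

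We handle weights by repetition. Given $k$ items with positive weights $w_i$ of sum $w$, let $m<8k$ be the least power of four with $m\ge2k$. Take $\lceil mw_i/(2w)\rceil$ copies of item $i$, and add arbitrary copies until there are $m$. We call this the *expanded list*. It can be built in $O(k)$ time by counting. A set of items occupying a fraction φ of the expanded list has weight at most $2\phi w$.

To pass from most sets to all sets, we use iterative reweighting [7]. The analysis is that of boosting [11], with a deep point in place of the majority vote (compare [2]).

**Lemma 3.2.** *Let $C_1,\dots,C_k$ be convex sets. Suppose that, for any positive weights, a subroutine returns a point $x$ and an index set $V$ carrying at most a $\delta/4$ fraction of the weight, such that $x\in C_i$ for all $i\notin V$. Then $O(\delta^{-1}\log 2k)$ calls to the subroutine, followed by one call to **Deep** on the returned points, give a point in all the $C_i$.*

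*Proof.* Start with unit weights, and double the weights in $V$ after each call. Make $T=\lceil4/\delta\rceil\lceil\log_2 2k\rceil$ calls. If $i$ belongs to $V$ in $v$ of them, then

$$2^v\le k(1+\delta/4)^T<e^{\delta T/2},$$

so $v<\delta T$. Thus $C_i$ misses fewer than $\delta T$ of the returned points, and Fact 2.2(b) applies. □

To apply these lemmas, we need subproblems that are never unbounded. A *frame* is a set $F$ of $O(d)$ linear inequalities such that every nonempty polyhedron inside its solution set has a lexicographically smallest point. We work with the following *normal form*:

> Given a frame $F$ and a set $H$ of $n$ inequalities $a\cdot x\le b$ in $\mathbb{R}^d$, find the lexicographically smallest solution $\operatorname{opt}(H)$ of $F\cup H$. If there is no solution, return a *certificate*: at most $d+1$ convex combinations of members of $H$ that together with $F$ have no solution.

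An arbitrary program $\min\{c\cdot x: a_i\cdot x\le b_i\}$ reduces to three such problems in $d+O(1)$ variables.

1. Test feasibility. To obtain a frame, add a new first variable $t$ and the inequalities $-t\le x_j\le t$.
2. In the same way, test the system $a_i\cdot y-b_i\xi\le0$, with $\xi=0$ and $c\cdot y\le-1$ included in the frame. If it has a solution, the feasible input program is unbounded. Otherwise the certificate gives $O(d)$ valid inequalities $\bar a\cdot x\le\bar b$ on whose solution set $c\cdot x$ is bounded below.
3. Solve the input constraints in the variables $(u,t,x)$. The frame consists of those valid inequalities, $u=c\cdot x$, and $-t\le x_j\le t$.

Call a point *low* if it satisfies $F$ and no solution of $F\cup H$ is lexicographically smaller. Low points form a convex set, and a low point satisfying $H$ equals $\operatorname{opt}(H)$. If $G$ consists of convex combinations of members of $H$, then $\operatorname{opt}(G)$ is low whenever it exists, and a certificate for $G$ is a certificate for $H$. Our algorithms stop as soon as such a subproblem returns a certificate.

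Now apply Lemma 3.2 to the solution sets of the members of $H$. As the subroutine, run **Most** on the expanded list with $\gamma=\delta/8$, and let $V$ be the set of violated constraints. In line 2, choose $x_j=\operatorname{opt}(\{h_i:i\in N(j)\})$. This takes $d$ applications of Fact 1.1. If the subproblem is infeasible, deleting unnecessary constraints one at a time leaves a certificate, by Helly's theorem.

If no subproblem is infeasible, Lemma 3.1 shows that $V$ carries at most a $2\gamma=\delta/4$ fraction of the weight. Every point we compute is a convex combination of low points. The final point is therefore low and satisfies $H$, so it is $\operatorname{opt}(H)$. The running time is

$$T_{\rm LP}(n)\;\le\;O(\delta^{-1}\log 2n)\,\Big(T_{\rm deep}(8n)+(d/\delta)^{O(1)}n\Big)+T_{\rm deep}\big(O(\delta^{-1}\log 2n)\big).\tag{1}$$

## 4 New Centerpoint Construction

We now implement **Deep**. We begin with a routine that takes polynomial rather than linear time. The link between radial isotropy and approximate centerpoints appears in work of Cherapanamjeri [6]. For a deterministic real-RAM version we use the following result, specialized to uniform marginals.

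**Fact 4.1.** (Dadush and Ramachandran [9]) *Given nonzero vectors $v_1,\dots,v_m$ spanning $\mathbb{R}^k$, a deterministic algorithm finds in $m^{O(1)}$ time either*

(a) *a subset of $m'$ vectors of rank less than $km'/m$, or*

(b) *numbers $\zeta_i>0$ such that $M=\sum_i\zeta_iv_iv_i^T$ satisfies $\zeta_i\,v_i^TM^{-1}v_i\le2k/m$ for every $i$.*

**Lemma 4.2.** *Let $\delta_0=1/(64d)$. A $\delta_0$-deep point of a list of $n$ points in $\mathbb{R}^d$ can be found in $(nd)^{O(1)}$ deterministic time.*

*Proof.* Apply Fact 4.1 to the vectors $v_i=(p_i,1)$, written in a basis of their span. In case (a), pass to the subset and repeat. Each repetition lowers the rank and raises the ratio of size to rank. We therefore reach case (b) with $m$ vectors of rank $k$, where $m/k\ge n/(d+1)$.

By Gaussian elimination, write $M^{-1}=L^T\Delta L$ with Δ positive diagonal, and let $c_i=Lv_i$. The vectors $y_i=\sqrt{\zeta_i}\,\Delta^{1/2}c_i$ satisfy

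$$\sum_iy_iy_i^T=I,\qquad \|y_i\|^2\le2k/m .$$

The square roots can be avoided as follows. Each coordinate $y_{ij}$ lies in $[-1,1]$, and we know its sign and its square. Bisection thus finds a number $\tilde y_{ij}$ within $\varepsilon=1/(4mk)$ of it. Using Fact 1.1, solve the linear system

$$\rho_i\ge1,\qquad |c_{ij}s_j-\tilde y_{ij}\rho_i|\le\varepsilon\rho_i$$

in the unknowns $\rho_i$ and $s_j$. It is feasible, since $\rho_i=\kappa/\sqrt{\zeta_i}$ and $s_j=\kappa\sqrt{\Delta_{jj}}$ is a solution for large κ.

Let $B=\operatorname{diag}(s)L$ and $y_i'=Bv_i/\rho_i$. The matrices with columns $y_i$ and $y_i'$ differ by at most $2\varepsilon\sqrt{mk}=1/(2\sqrt{mk})$ in Frobenius norm. Hence $\|y_i'\|\le g:=2\sqrt{k/m}$, and $\sum_i(\theta\cdot y_i')^2\ge1/4$ for every unit vector θ. In particular $B$ is invertible. We return

$$z=\frac{\sum_ip_i/\rho_i}{\sum_i1/\rho_i},$$

where the sums run over the $m$ retained indices.

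A closed halfspace containing $z$ has the form $\{p:\ell(p,1)\ge0\}$, with ℓ linear and $\sum_i\ell(v_i)/\rho_i\ge0$. If ℓ vanishes on all retained vectors, the halfspace contains $m\ge n/(d+1)$ entries. Otherwise, after scaling ℓ, we have $t_i:=\ell(v_i)/\rho_i=\theta\cdot y_i'$ for a unit vector θ. From $|t_i|\le g$ and $\sum t_i^2\ge1/4$ we get $\sum|t_i|\ge1/(4g)$. Since $\sum t_i\ge0$, the positive terms sum to at least $1/(8g)$. Their number is therefore at least $1/(8g^2)=m/(32k)\ge n/(64d)$. □

The next lemma finds a point deep in several lists at once. What matters is that the resulting depth is independent of both the number of lists and their length.

**Lemma 4.3.** *For $0<\beta\le1$ there is a number $\beta'=(\beta/d)^{O(1)}$, depending only on β and $d$, and a deterministic procedure **Common** with the following behavior. Its input is $k$ lists $P_1,\dots,P_k$ of $r$ points each, where $r$ is a power of four. It always returns a point in $(krd/\beta)^{O(1)}$ time. If some point is β-deep in every list, then the returned point is $\beta'$-deep in every list.*

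*Proof.* Throughout this proof, **Deep** is the routine of Lemma 4.2. Set

$$\gamma=\delta_0/32,\qquad \eta=\gamma/D(\delta_0,\gamma)^2,\qquad D_0=D(\beta,\eta),\qquad \beta'=1/(2D_0).$$

Build a $(\beta,\eta)$-sampler on $r$ vertices. To each list $P_l$ associate its $r$ *hulls* $\operatorname{conv}P_l[i]$. Say that a point $x$ *passes* $P_l$ if it lies in at least half of these hulls. This can be tested by Fact 1.1.

A point $x$ that passes $P_l$ is $\beta'$-deep in it. Indeed, a closed halfspace containing $x$ contains an entry from each of at least $r/2$ neighborhoods, and each entry belongs to at most $D_0$ neighborhoods.

We apply Lemma 3.2, with $C_l$ the set of $\beta'$-deep points of $P_l$. Given weights on the $k$ lists, form the expanded list of $m$ lists. Run **Most** with parameter γ on all their $mr$ hulls. Each intersection in line 2 is found by a linear program of size $(d/\beta)^{O(1)}$. Let $x$ be the output, and let $V$ index the lists that $x$ does not pass.

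Suppose some point is β-deep in every list. By Lemma 2.5, it lies in all but an η fraction of the hulls of each list. By Lemma 3.1, $x$ then lies in all but a $2\gamma$ fraction of the $mr$ hulls. So $x$ passes all but a $4\gamma$ fraction of the $m$ lists, and $V$ carries at most an $8\gamma=\delta_0/4$ fraction of the weight, as Lemma 3.2 requires.

The number of rounds is fixed in advance, so the time bound holds even if there is no common β-deep point. □

**Theorem 4.4.** *For some $\delta=1/d^{O(1)}$, a δ-deep point of any list of $n$ points in $\mathbb{R}^d$ can be found on the real RAM in $d^{O(1)}n$ deterministic time.*

*Proof.* Let $\beta=1/(32d^3)$, and let $\beta'$ be given by Lemma 4.3. Define, in this order,

$$\delta_1=\beta'/2,\qquad D_2=D(\delta_1,\tfrac14),\qquad \gamma_1=\frac1{16D_2^2},\qquad D_1=D(\tfrac1{2d},\gamma_1).$$

These numbers and their reciprocals are all at most $d^{O(1)}$, and none depends on $n$. For $n$ a power of four, we claim that the following recursion returns a $\delta_1$-deep point.

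```
Center(P):
  0. if n = |P| = 1 then return the only entry
  1. build a (1/(2d), γ_1)-sampler on {1, ..., n} and form P[1], ..., P[n]
  2. group these n lists into m = n/4 blocks of four
  3. build a (δ_1, 1/4)-sampler G on the m blocks
  4. for j = 1, ..., m:
         q_j = Common(all lists in the blocks adjacent to j in G)
  5. return Center(q_1, ..., q_m)
```

We prove the claim by induction. Fix a $1/(2d)$-deep point $z^*$ of $P$, which exists by Fact 2.2(c). By Lemma 2.5, $z^*$ is β-deep in all but $\gamma_1n=4\gamma_1m$ of the lists $P[i]$. Call a block *bad* if it contains one of the exceptional lists.

Call a block *safe* if none of its neighbors in $G$ is adjacent to a bad block. At most $4\gamma_1m\cdot D_2^2=m/4$ blocks are unsafe. If $b$ is safe and $j$ is a neighbor of $b$, then $z^*$ is β-deep in every list used to compute $q_j$. By Lemma 4.3, $q_j$ is then $\beta'$-deep in the four lists of $b$.

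Let $z$ be the output. By induction it is $\delta_1$-deep in $(q_1,\dots,q_m)$. By Lemma 2.5, for all but $m/4$ blocks $b$, it lies in the convex hull of the points $q_j$ with $j$ adjacent to $b$. At least $m/2$ blocks have this property and are also safe. By Fact 2.2(a), $z$ is $\beta'$-deep in all their lists, and thus in at least $n/2$ of the lists $P[i]$.

A closed halfspace containing $z$ therefore contains at least $(n/2)\beta'D_1$ entries of $P[1],\dots,P[n]$ in total. Each entry of $P$ occurs exactly $D_1$ times in these lists. The halfspace thus contains at least $\beta'n/2=\delta_1n$ entries of $P$, which proves the claim.

Each call in line 4 has at most $4D_2$ lists of length $D_1$, and so takes $d^{O(1)}$ time. Hence

$$T_{\rm center}(n)\;=\;T_{\rm center}(n/4)+d^{O(1)}n\;=\;d^{O(1)}n .$$

For general $n$, repeat the list cyclically until its length is the next power of four. Each entry then occurs at most four times, so we may take $\delta=\delta_1/4$. □

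Substituting into (1) gives:

**Corollary 4.5.** *A problem in normal form can be solved in $d^{O(1)}n\log 2n$ deterministic time.*

## 5 Removing the Logarithm

Chan [4, Section 3] removed the logarithm from Clarkson's reweighting by capping the weights. A constraint that reaches the cap joins a set $X$, which is enforced exactly from then on. We cannot do this inside **Most**, because $X$ is too large to add to each of linearly many subproblems. We therefore give a second way to satisfy most constraints. It solves only $d^{O(1)}$ subproblems, but each may have $d^{O(d)}$ constraints besides those in $X$.

Identify an inequality $a\cdot x\le b$ with the point $(a,b)\in\mathbb{R}^{d+1}$. Assume that **Deep** finds δ-deep points in $\mathbb{R}^{d+1}$ with $T_{\rm deep}(n)\le\kappa n$. Below, $G$ is a list of $m$ members of $H$, and $X\subseteq H$.

```
Refine(G, X, ε):
  1. Π = the partition of G with a single class
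  2. repeat {
  3.     R = { Deep(C) : C ∈ Π }
  4.     x = opt(R ∪ X)
  5.     if x violates at most εm entries of G then return x
  6.     split every class into the entries that x violates and
         the entries that x satisfies, dropping empty classes
     }
```

By Fact 2.2(b), the members of $R$ are convex combinations of members of $H$. So line 4 either gives a certificate for $H$, or gives a low point that satisfies $X$.

The analysis uses an entropy potential, as is familiar from top-down decision tree learning [13].

**Lemma 5.1.** *Line 6 is executed at most $T=((d+1)/(\delta\varepsilon))^2$ times, and $|R|\le(T+1)^{d+1}$ throughout.*

*Proof.* After $t$ executions of line 6, each class is determined by the subset of the $t$ earlier points $x$ that violate its members. Halfspaces in $\mathbb{R}^d$ have VC dimension $d+1$, so $|\Pi|\le(t+1)^{d+1}$ by the Sauer–Shelah lemma [15]. The entropy

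$$E(\Pi)=\sum_{C\in\Pi}\frac{|C|}m\ln\frac m{|C|}$$

is therefore at most $(d+1)\ln(t+1)\le(d+1)\sqrt t$.

Now consider one execution. The inequalities satisfied by $x$ form a closed halfspace in $\mathbb{R}^{d+1}$, and this halfspace contains $\mathbf{Deep}(C)$ for every class $C$. So the fraction $v_C$ of $C$ that $x$ violates is at most $1-\delta$. Splitting $C$ raises the entropy by

$$\frac{|C|}m\Big(v_C\ln\frac1{v_C}+(1-v_C)\ln\frac1{1-v_C}\Big)\;\ge\;\frac{|C|}m\,v_C(1-v_C)\;\ge\;\delta\,\frac{v_C|C|}m .$$

More than $\varepsilon m$ entries are violated, so the total increase exceeds $\delta\varepsilon$. It follows that $t\delta\varepsilon\le(d+1)\sqrt t$, that is, $t\le T$. □

**Lemma 5.2.** *For every integer $k\ge1$, a problem in normal form with $n$ constraints can be solved by making at most $\nu=k\,(d/\delta)^{O(1)}$ adaptive calls to problems with the same frame, each with at most $n/2^k+(d/\delta)^{O(d)}$ constraints. The time spent outside these calls is $O(\nu(\kappa+d)n)$.*

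*Proof.* We run Chan's capped reweighting, with **Refine** in place of the ε-net.

```
LP(H):
  1. give every member of H weight 1
  2. repeat {
  3.     X = the members of H of weight at least 4^k
  4.     x = Refine(the expanded list of H, X, 1/(8(d+1)))
  5.     if x satisfies H then return x
  6.     double the weight of every member of H that x violates
     }
```

The point $x$ is always low, so line 5 returns $\operatorname{opt}(H)$.

The low points other than $\operatorname{opt}(H)$ form a convex set that contains no solution of $H$. (If $F\cup H$ is infeasible, take all low points.) By Helly's theorem, there is a set $B\subseteq H$ of at most $d+1$ constraints such that each of these points violates a member of $B$. Every execution of line 6 thus doubles the weight of a member of $B$. Members of $X$ are never violated, so each weight doubles at most $2k$ times. Hence line 6 is executed at most $2k(d+1)$ times.

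Each execution multiplies the total weight by at most $1+1/(4(d+1))$. The total weight therefore never exceeds $e^{k/2}n\le2^kn$, and $|X|\le 2^kn/4^k=n/2^k$.

Lemma 5.1 now gives the stated bounds on the number and size of the subproblems. Apart from its subproblem, an iteration of **Refine** takes $O((\kappa+d)n)$ time. □

*Proof of Theorem 1.2.* It suffices to solve the normal form. By Theorem 4.4, we may take $\kappa$ and $1/\delta$ to be $d^{O(1)}$. In Lemma 5.2, choose $k=O(\log d)$ large enough that $2^k\ge4\nu$. There is then a threshold $n_0=d^{O(d)}$ such that, for $n>n_0$, every subproblem has at most $n/(2\nu)$ constraints.

We recurse above the threshold. At or below it we use Corollary 4.5, where now $\log 2n=O(d\log d)$. This gives

$$T_{\rm LP}(n)\;\le\;\begin{cases}d^{O(1)}n&\text{if }n\le n_0,\\[2pt] \nu\,T_{\rm LP}\big(n/(2\nu)\big)+d^{O(1)}n&\text{otherwise.}\end{cases}$$

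The total number of constraints at least halves from one level of the recursion to the next. Therefore $T_{\rm LP}(n)=d^{O(1)}n$. □

## 6 Remarks

Lemma 5.2 also lowers the coefficient of $n$ in Chan's bound without any strongly polynomial algorithm. Mulzer and Werner [18] compute a Tverberg point of depth at least $n/(4(d+1)^3)$ in $d^{O(\log d)}n$ deterministic time. (Repeated points can be made distinct by an extra coordinate, which is projected away afterwards.) This gives $\delta=1/d^{O(1)}$ and $\kappa=d^{O(\log d)}$.

Chan's algorithm solves the normal form in $d^{O(d)}n$ time. The lexicographic optimum takes $d$ calls. A certificate is obtained by repeatedly splitting the constraints into $d+2$ nearly equal parts and discarding an unnecessary part, which exists by Helly's theorem. Applying Lemma 5.2 once, with $k$ a sufficiently large multiple of $d\log d$, yields deterministic time

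$$d^{O(\log d)}n+d^{O(d)}$$

without using Fact 1.1.

Lemma 3.1 tolerates outliers. Together with Theorem 4.4, it gives the following for an absolute constant $c$ and any $0<\varepsilon<1$. If some point violates at most $(\varepsilon/d)^cn$ of $n$ given inequalities, then a point violating at most $\varepsilon n$ of them can be found in $(d/\varepsilon)^{O(1)}n$ deterministic time. To see this, pad the list cyclically to a power of four and run **Most** with $\gamma=\varepsilon/8$.

Our arguments use convexity throughout, so unlike those of [5, 4] they do not apply to abstract LP-type problems. We also leave open whether the randomized bound $O(d^2n)+d^{O(1)}$ can be matched deterministically.
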